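# On Exact Learning Halfspaces with Committees of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of halfspaces over $\{0,1,\ldots,n-1\}^d$ when the hypothesis of each equivalence query is a *committee*: an arbitrary Boolean function of $m$ arbitrary halfspaces. The running time of the learner is unrestricted. Put $\epsilon=d/(d+m)$, and assume that $d$ exceeds an absolute constant and that $m\le 2^d$.

We first determine the cost of a bounded committee. If $\log n\ge C\epsilon^{-2}\log(d+m)$, then the optimal query complexity of a deterministic learner is
$$\Big(1+\Theta\Big(\frac{d}{d+m}\Big)\Big)\,d^2\log_2 n .$$

We then show that if $\log n\ge C\epsilon^{-4}\log(d+m)$, then a randomized learner needs $(1+\Omega(\epsilon^2))d^2\log_2 n$ queries on average for some fixed target.

Wattad brought the leading constant arbitrarily close to $1$ with majorities of $O(d\log d)$ random consistent halfspaces. Our bounds show that, on such grids, this cannot be done with $O(d)$ halfspaces, however they are chosen and combined.

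## List of Symbols

| | |
|---|---|
| $c,\ C$ | Positive absolute constants, which may change between occurrences. |
| $\log$ | Logarithm to base 2. |
| $[\mathcal P]$ | $1$ if the statement $\mathcal P$ holds and $0$ otherwise. |
| $\epsilon$ | $d/(d+m)$. |
| $\Phi$ | The standard normal distribution function. |
| $V_r$ | The volume of the unit ball of $\mathbb R^r$. |
| $\sigma_K(u)$ | The standard deviation of $u\cdot X$ for $X$ uniform in $K$. |

# 1 Introduction

Let $\mathrm{HS}_n^d$ be the class of functions
$$f_{w,t}(x)=[w\cdot x\ge t],\qquad x\in\{0,1,\ldots,n-1\}^d,$$
where $w\in\mathbb R^d$ and $t\in\mathbb R$. A learner has to identify an unknown member of this class by proposing hypotheses and receiving counterexamples.

On large grids, a learner that may propose any function needs at most about $d^2\log n$ queries. It proposes the majority vote of all halfspaces that are still consistent. Wattad [W06] showed that a vote of $O(d\log d)$ random consistent halfspaces does almost as well, and that it improves on the known bound for a learner that proposes a single halfspace.

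That comparison leaves open whether a large vote is needed. Three well chosen halfspaces might do as well, or a few halfspaces combined by a rule other than majority.

We show that, in high dimension and on large grids, they cannot. For $d\le m\le2^d$, the relative overhead of the best deterministic learner with $m$ halfspaces per query is of order exactly $d/m$. For $m\le d$ it is a positive constant.

The rest of this chapter collects the tools and defines the model. Chapter 2 reviews earlier work and states the results. Chapter 3 proves the upper bound. Chapter 4 contains the geometry behind the lower bounds, and Chapter 5 constructs the teachers. Chapter 6 lists open problems.

## 1.1 Preliminaries

### 1.1.1 Probability

A random vector is *isotropic* if it has mean zero and identity covariance. By Prékopa's theorem, integrating a log-concave function over some of its variables gives a log-concave function. So log-concavity is preserved by marginals and by convolution. It is also preserved by conditioning on a convex set.

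**Lemma 1.** *Let $W$ be isotropic and log-concave in $\mathbb R^D$, with density $f$.*

*(a) ([LV07]; see [BL13, Lemma 2].) If $D=1$ then $f\le1$. If $D=2$ then $f(y)\le Ce^{-c|y|}$ everywhere, and $f(y)\ge c$ for $|y|\le1/9$.*

*(b) ([K07, Proposition 2.3], together with (a).) The function $(u,t)\mapsto\Pr[u\cdot W\le t]$ is $C$-Lipschitz on $S^{D-1}\times\mathbb R$.*

We use the central limit theorem for convex sets in the following form.

**Lemma 2.** *([K07, Proposition 5.10].) For every $\alpha>0$ there are $c_\alpha,D_\alpha>0$ with the following property. If $W$ is isotropic and log-concave in $\mathbb R^D$ and $D\ge D_\alpha$, then there is a subspace of dimension at least $c_\alpha D$ in which every unit vector $u$ satisfies*
$$\sup_t\big|\Pr[u\cdot W\le t]-\Phi(t)\big|\le\alpha .$$

Two further facts about a convex body $K\subset\mathbb R^D$ are needed for the upper bound.

* Every closed halfspace that contains the centroid of $K$ contains at least $1/e$ of its volume [G60].
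* For every $m$ there are $m$ points of $K$ such that, for every halfspace, the fraction of the points and the fraction of the volume that it contains differ by at most $C\sqrt{D/m}$ [T94, LLS01].

### 1.1.2 Halfspaces and Hyperplanes

A *cell* of a finite family of hyperplanes is an intersection of closed halfspaces, one bounded by each hyperplane.

The next lemma is a version of the volume estimates in [MT94, W06]. Let $W_0$ be the box in $\mathbb R^{d+1}$ given by $|w_i|\le d!\,n^{d-1}$ and $|t|\le d!\,n^d$.

**Lemma 3.** *Let $n\ge2$ and $f\in\mathrm{HS}^d_n$, and let $W_f=\{(w,t)\in W_0: f_{w,t}=f\}$. Then*
$$\log\frac{\mathrm{Vol}(W_0)}{\mathrm{Vol}(W_f)}\le d^2\log n+Cd^2\log(2d).$$

**Proof.** The pairs $(w,t)$ that represent $f$ with strict inequalities form a nonempty open cone. Its closure is pointed, because the vectors $(x,-1)$ span $\mathbb R^{d+1}$. Hence the closure has $d+1$ linearly independent extreme rays.

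Each such ray solves $d$ independent equations $w\cdot x=t$. By Cramer's rule it contains a nonzero integer point of $W_0$. These $d+1$ points and the origin span a simplex of volume at least $1/(d+1)!$ whose interior lies in $W_f$. Finally, $\mathrm{Vol}(W_0)=(2\cdot d!)^{d+1}n^{d^2}$. □

## 1.2 Learning Models and Definitions

An *$m$-committee* is a function $h=G(f_1,\ldots,f_m)$, where $f_1,\ldots,f_m$ are halfspaces and $G:\{0,1\}^m\to\{0,1\}$ is arbitrary. The members need not be consistent with earlier counterexamples. Both $G$ and the members may change from query to query. Examples are weighted majorities, decision trees with $m$ linear tests, and threshold networks whose inputs feed only $m$ gates.

We use the equivalence query model [A88]. The learner proposes an $m$-committee $h$. If $h$ equals the target $f$ on the grid, the teacher says "yes" and the run ends. Otherwise the teacher returns a grid point $x$ of its choice with $h(x)\ne f(x)$.

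Let $Q(d,n,m)$ be the least worst-case number of queries of a deterministic learner. Let $\overline Q(d,n,m)$ be the least worst-case expected number of queries of a randomized learner. Here the target is fixed in advance, and the teacher sees the hypotheses but not the learner's coins. Clearly $\overline Q\le Q$.

# 2 Old and New Results

The Halving algorithm [A88, L88] learns $\mathrm{HS}_n^d$ with at most $d(d+1)\log n$ counterexamples, using very large committees.

Maass and Turán [MT94] proved a lower bound of $\binom d2\log n$ for arbitrary hypotheses. They also gave a polynomial time learner with $m=1$. With the cutting plane method of [BV02], the leading term of its query bound is $1.512\,d^2(\log n+\frac12\log d)$; see [W06].

Wattad [W06, Theorem 19] replaced $1.512$ by $1+b$, for any fixed $b>0$, using majorities of $O(d\log d)$ random consistent halfspaces. The lower bounds in that thesis concern particular strategies, namely convex combinations of $o(\sqrt d)$ random consistent halfspaces. We know of no earlier lower bound that depends on $m$ and holds for freely chosen committees.

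Our first result is an upper bound.

**Theorem 4.** *For all $d,m\ge1$ and $n\ge2$,*
$$Q(d,n,m)\le(1+C\epsilon)\big(d^2\log n+Cd^2\log(2d)\big).$$
*If $G$ must be the majority function, the same bound holds with $\sqrt\epsilon$ in place of $\epsilon$.*

The statement about majorities is Wattad's argument with the optimal sampling bound. The first statement needs a different committee. Our main result is that its dependence on $\epsilon$ is optimal.

**Theorem 5.** *There are absolute constants $c,C,d_0>0$ such that, if $d\ge d_0$, $1\le m\le2^d$ and $\log n\ge C\epsilon^{-2}\log(d+m)$, then*
$$Q(d,n,m)\ge(1+c\epsilon)\,d^2\log n .$$
*Hence $Q(d,n,m)=(1+\Theta(\epsilon))\,d^2\log n$ in this range.*

**Theorem 6.** *There are absolute constants $c,C,d_0>0$ such that, if $d\ge d_0$, $1\le m\le2^d$ and $\log n\ge C\epsilon^{-4}\log(d+m)$, then*
$$\overline Q(d,n,m)\ge(1+c\epsilon^2)\,d^2\log n .$$

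For $m=O(d)$ these conditions ask only that $n$ be a sufficiently large power of $d$. Substituting such values of $m$ gives the following.

**Corollary 7.** *Let $b>0$ be sufficiently small, and let $d$ and $\log n/\log d$ be sufficiently large in terms of $b$. The least committee size with which a deterministic learner achieves $(1+b)d^2\log n$ queries is $\Theta(d/b)$. A randomized learner needs size $\Omega(d/\sqrt b)$. Majorities of size $O(d/b^2)$ suffice.*

In particular, the advantage of Wattad's learner holds against every learner that proposes single halfspaces. The size of his majority is optimal in $d$ up to the logarithmic factor.

**The idea of the lower bound.** A learner can guarantee to halve the set of consistent parameters only if its hypothesis follows the surface formed by the halving cuts of that set. For a centrally symmetric set this surface is flat, and one halfspace suffices. We show that, after one suitable halving cut of *any* convex body, the surface is curved in $\Omega(d)$ directions. A committee is constant on the open cells of $m$ hyperplanes, and some cell must extend to distance $\Omega(\epsilon)$ on both sides of the surface. That cell supplies a counterexample that keeps $1/2+\Omega(\epsilon)$ of the volume.

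**Related work and borrowed techniques.** Counting cells shows that some cell has *diameter* $\Omega(d/m)$, an argument familiar from quantization [TV96]. We need this extent in the direction normal to the surface. Approximation of curved bodies by votes or intersections of halfspaces is studied in [CB00, DNS23].

Lemma 12 combines the Alexandrov–Bakelman–Pucci contact set (see [CC95]) with a projection onto a polyhedron followed by a union bound over tight constraints. The latter is in the spirit of Rothvoss [R14]. Lemma 18 is the simplex argument of Davenport and Schmidt (see [S80]). The committee in Chapter 3 uses the idea of phase-only sensing [JF21, CNS24].

# 3 Learning with a Committee

In this chapter we prove Theorem 4. We first cut the sphere into small pieces.

**Lemma 8.** *For $D\ge2$ and every integer $k\ge1$, there are at most $CDk$ vectors $a_j\in\mathbb R^D$ with the following property. Any two unit vectors $y,y'$ with $[a_j\cdot y\ge0]=[a_j\cdot y'\ge0]$ for all $j$ satisfy $|y-y'|\le C/k$.*

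**Proof.** Let $G_1,\ldots,G_M$ be independent $2\times D$ standard Gaussian matrices, where $M$ is a large constant multiple of $D$. We claim that, with positive probability, all orthonormal pairs $y,v$ satisfy
$$\sum_i|G_iy|^2\le8M,\qquad S(y,v):=\sum_i|\det(G_iy,G_iv)|\ge M/4.\tag{3.1}$$

The first inequality is the usual bound on the norm of a $2M\times D$ Gaussian matrix, and it fails with probability at most $e^{-cM}$. By Cauchy–Schwarz it implies
$$|S(y,v)-S(y',v')|\le8M(|y-y'|+|v-v'|).$$
For a fixed pair, $S$ is a sum of $M$ independent standard exponential variables, so $\Pr[S<M/2]\le e^{-cM}$. A union bound over a $1/32$-net of the pairs, of size $C^D$, proves the claim.

Take the vectors $G_i^Te$, where $e$ runs over $4k$ equally spaced unit vectors of the plane. Suppose that $y$ and $y'=y\cos\omega+v\sin\omega$ have the same sign pattern, where $y,v$ are orthonormal and $0\le\omega\le\pi$. Then $G_iy$ and $G_iy'$ lie in a common sector of angle $\pi/(2k)$. By (3.1),
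$$\frac M4\sin\omega\le\sum_i|\det(G_iy,G_iy')|\le\frac{\pi}{2k}\cdot8M .$$
So $\sin\omega\le16\pi/k$.

We may assume $k>16\pi$. The vectors with the pattern of $y$ form a convex set, and by (3.1) this set does not contain $0$. The angle to $y$ is continuous on it and never equals $\pi/2$. Hence $\omega<\pi/2$, and so $\omega\le C/k$. □

**Lemma 9.** *Let $K\subset\mathbb R^{d+1}$ be a convex body and let $(w,t)$ be uniform in $K$. If $m\ge Cd$, there is an $m$-committee $h$ such that, for every grid point $x$,*
$$\Pr[f_{w,t}(x)\ne h(x)]\le\tfrac12+C\epsilon .$$

**Proof.** Write $(w,t)=z_0+\Sigma^{1/2}W$ with $W$ isotropic. To each $x$ assign the nonzero vector
$$\big(\Sigma^{1/2}(x,-1),\ z_0\cdot(x,-1)\big)\in\mathbb R^{d+2},$$
and let $(y_x,b_x)$ be its normalization. Then
$$p(x):=\Pr[f_{w,t}(x)=1]=\Pr[y_x\cdot W+b_x\ge0].$$

Apply Lemma 8 with $D=d+2$ and the largest $k$ that gives at most $m$ vectors. Each sign test is a halfspace in $x$, and these halfspaces are the members of the committee. For every pattern that occurs, choose a grid point $x_0$ with that pattern and let $G$ output $[p(x_0)\ge1/2]$.

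If $x$ has the pattern of $x_0$, their unit vectors are at distance at most $C\epsilon\le1/6$. There are two cases.

* If $|y_x|,|y_{x_0}|\ge1/6$, then Lemma 1(b) gives $|p(x)-p(x_0)|\le C\epsilon$.
* Otherwise $|y_x|,|y_{x_0}|\le1/3$, and $b_x,b_{x_0}$ have the same sign. By Chebyshev's inequality, $p(x)$ and $p(x_0)$ are both at most $1/8$ or both at least $7/8$.

The lemma follows in both cases. □

> Algorithm **Committee**
> 1. $K\leftarrow W_0$.
> 2. If Lemma 9 applies and its bound is at most $3/4$, let $h$ be its committee. Otherwise let $h$ be the halfspace at the centroid of $K$.
> 3. Ask $\mathrm{EQ}(h)$. If the answer is "yes", stop.
> 4. Remove from $K$ the parameters that contradict the counterexample, and go to 2.

*Figure 3.1: Learning with an $m$-committee.*

**Proof of Theorem 4.** With the committee of Lemma 9, each counterexample keeps at most $\min(3/4,\,1/2+C\epsilon)$ of the volume. The centroid is used only when $\epsilon\ge c$, and then each counterexample keeps at most $1-1/e$. In both cases $\log\mathrm{Vol}(K)$ drops by at least $1/(1+C\epsilon)$. Since $W_f\subseteq K$ throughout, Lemma 3 gives the bound.

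For majorities, replace the committee of Lemma 9 by the $m$ sample points from Section 1.1.1. A counterexample keeps at most half of these points, and hence at most $1/2+C\sqrt{d/m}$ of the volume. When this exceeds $3/4$, use $m$ copies of the centroid. □

# 4 Medians and Hyperplanes

For a log-concave random vector $Y$, let $\mu(u)$ be the median of $u\cdot Y$. The graph of $\mu$ is the surface of halving cuts. We show that it is always smooth, that one cut makes it curved, and that few hyperplanes cannot follow such a surface.

## 4.1 The Median Is Smooth

**Lemma 10.** *Let $Y$ be a bounded log-concave random vector in $\mathbb R^D$, $D\ge2$, with $|EY|\le2$ and $\frac1{200}I\preceq\mathrm{Cov}(Y)\preceq4I$.*

*(a) For $u\ne0$ and $0\le t\le|u|$, both $\Pr[u\cdot Y\ge\mu(u)-t]$ and $\Pr[u\cdot Y\le\mu(u)+t]$ are at least $1/2+ct/|u|$.*

*(b) On every affine subspace at distance at least $1$ from the origin, $\mu$ is differentiable, and its gradient is bounded by $C$ and is $C$-Lipschitz.*

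**Proof.** First let $f(s,t)$ be an isotropic log-concave density in the plane. Let $s_0$ be the median of the first coordinate, so $|s_0|\le1$. We claim that
$$f\ge c\ \text{ on a disc of radius } c \text{ centered at a point }(s_0,t_0)\text{ with }|t_0|\le4.\tag{4.1}$$

By symmetry assume $s_0\ge0$. The set $\{s\ge s_0+1/8\}$ has measure at least $3/8$, and the complement of the disc of radius $4$ has measure at most $1/8$. So some point $y_1=(s_1,t_1)$ satisfies $|y_1|\le4$, $s_1\ge s_0+1/8$ and $f(y_1)\ge c$.

By Lemma 1(a) and log-concavity, $f\ge c$ on the convex hull of $y_1$ and the disc $\{|y|\le1/9\}$. This hull contains the disc of radius $1/288$ about $(s_0/s_1)y_1$, which proves (4.1).

By (4.1), the first marginal has density at least $c$ within distance $c$ of its median. Applying this to planar marginals of the isotropic image of $Y$ gives (a).

For (b), suppose first that $f$ is positive and smooth, with rapidly decreasing derivatives. Let $\psi(\lambda)$ be the median of $s+\lambda t$. Differentiate
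$$\int\!\!\int_{s\le\psi(\lambda)-\lambda t}f(s,t)\,ds\,dt=\tfrac12$$
once and twice at $\lambda=0$. This gives
$$\int(\psi'-t)f(s_0,t)\,dt=0,\qquad \psi''\int f(s_0,t)\,dt=-\int(t-\psi')^2\,\partial_sf(s_0,t)\,dt .$$
By (4.1) we have $\int f(s_0,t)\,dt\ge c$. So the first identity and Lemma 1(a) give $|\psi'|\le C$.

Therefore $(t-\psi')^2$ is a linear combination, with bounded coefficients, of the five log-concave functions $1$, $(t-t_0)_\pm$ and $(t-t_0)_\pm^2$. For each such function $\phi$, the function
$$s\mapsto\int\phi(t)f(s,t)\,dt$$
is log-concave. By (4.1) and Lemma 1(a), it lies between $c$ and $C$ for $|s-s_0|\le c$. Its derivative at $s_0$ is therefore bounded by $C$. Hence $|\psi''|\le C$.

Now let $\tilde\mu$ be the median function of an isotropic log-concave vector with such a smooth density. It is positively homogeneous of degree one, so $\nabla\tilde\mu(u)\cdot u=\tilde\mu(u)$ and $\nabla^2\tilde\mu(u)u=0$. The planar bounds control the directions orthogonal to $u$. Thus
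$$|\nabla\tilde\mu(u)|\le C,\qquad\|\nabla^2\tilde\mu(u)\|\le C/|u| .$$
The formula $\mu(u)=u\cdot EY+\tilde\mu(\mathrm{Cov}(Y)^{1/2}u)$ transfers these bounds to $\mu$.

For general $Y$, add an independent Gaussian vector whose variance tends to zero. The medians converge pointwise, and (b) passes to the limit by the Arzelà–Ascoli theorem. □

## 4.2 One Cut Bends the Median

**Lemma 11.** *There are absolute constants $\alpha\in(0,1/4)$, $R\ge1$ and $D_0$ such that the following holds. Let $W$ be isotropic and log-concave in $\mathbb R^D$, with $D\ge D_0$. There are a unit vector $a_0$ and a subspace $E\perp a_0$ of dimension at least $cD$ with this property.*

*Let $a\in\{a_0,-a_0\}$, let $|\Pr[a\cdot W\ge\tau]-1/2|\le\alpha$, and let $Y$ be $W$ conditioned on $a\cdot W\ge\tau$. Then the median function of $Y$ satisfies*
$$\mu(a+g)\ge\mu(a)+\tfrac1{10}\qquad\text{for all }g\in E\text{ with }|g|=R .$$

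**Proof.** Let $Z_0,Z_1$ be independent standard normal variables. The median of $|Z_0|$ is less than $0.68$, while its mean is $\sqrt{2/\pi}>0.79$. As $R\to\infty$,
$$\Pr[|Z_0|+RZ_1\le0.79]=E\,\Phi\Big(\frac{0.79-|Z_0|}{R}\Big)=\frac12+\frac{0.79-\sqrt{2/\pi}}{R\sqrt{2\pi}}+O(R^{-3}).$$
Fix $R$ so that this is less than $1/2$. Then the median of $|Z_0|+RZ_1$ exceeds that of $|Z_0|$ by more than $0.11$.

Consider a log-concave pair $(S,T)$ such that every linear combination with a unit coefficient vector has distribution function within $\alpha$ of $\Phi$. Let $|\Pr[S\ge\tau]-1/2|\le\alpha$. We claim that, for sufficiently small $\alpha$, conditioning on $S\ge\tau$ makes the median of $S+RT$ exceed that of $S$ by at least $1/10$.

If not, take a sequence of counterexamples with $\alpha\to0$. By the Cramér–Wold theorem, $(S,T)$ converges in distribution to $(Z_0,Z_1)$. Also $\tau\to0$. So the conditional laws converge to the law of $(|Z_0|,Z_1)$. The two limiting medians are unique, so the medians converge to them. This is a contradiction.

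Apply Lemma 2 with this $\alpha$. Let $a_0$ be a unit vector in the resulting subspace, and let $E$ be its orthogonal complement in that subspace. The claim applies to $S=a\cdot W$ and $T=g\cdot W/R$. □

## 4.3 Cells Cross a Curved Surface

For $\varphi:\mathbb R^r\to\mathbb R$, the *height* of a point $(g,t)\in\mathbb R^{r+1}$ is $\mathrm{ht}(g,t)=t-\varphi(g)$. In this section only, constants may depend on the parameters $\Lambda,R\ge1$.

**Lemma 12.** *Suppose that $|\nabla\varphi|\le\Lambda$, that $\nabla\varphi$ is $\Lambda$-Lipschitz, and that $\varphi(g)\ge\varphi(0)+1/10$ whenever $|g|=R$. There is a set $\Gamma\subseteq\{|g|<R\}$ of positive volume with the following property.*

*Take any family of at most $M$ affine hyperplanes in $\mathbb R^{r+1}$, where $M\le\Lambda^r$. For all $g\in\Gamma$ outside a set of volume at most $\mathrm{Vol}(\Gamma)/4$, every cell that contains $z=(g,\varphi(g))$ also contains points $z+2v^+$ and $z+2v^-$ such that $|v^\pm|\le1$ and*
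$$\mathrm{ht}(z+v^+)\ge\frac{cr}{r+M},\qquad \mathrm{ht}(z+v^-)\le-\frac{cr}{r+M}.$$

**Proof.** *The contact set.* Put $\beta=1/(40R^2)$. Let $\Gamma$ be the set of $g$ with $|g|<R$ such that
$$\varphi(g')\ge\varphi(g)+\nabla\varphi(g)\cdot(g'-g)+\beta|g'-g|^2\qquad\text{for all }|g'|\le R .$$

Let $|\xi|\le1/(40R)$. The function $\varphi(g)-\beta|g|^2-\xi\cdot g$ is larger on the sphere $|g|=R$ than at $0$. So its minimum over the ball is attained at an interior point $g$. This point belongs to $\Gamma$ and satisfies $\xi=\nabla\varphi(g)-2\beta g$.

Thus a $(\Lambda+2\beta)$-Lipschitz image of $\Gamma$ contains a ball of radius $1/(40R)$. Hence
$$\mathrm{Vol}(\Gamma)\ge c^rV_r.\tag{4.2}$$
Adding the defining inequalities of two points $g,g'\in\Gamma$ gives
$$(\nabla\varphi(g)-\nabla\varphi(g'))\cdot(g-g')\ge2\beta|g-g'|^2.\tag{4.3}$$

*Projection onto a cell.* Put
$$\eta=\frac{r}{2\Lambda(r+M)},$$
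and let $\kappa\in(0,1)$ be a small constant, chosen at the end. For $g\in\Gamma$ put $z=(g,\varphi(g))$ and $\nu=(-\nabla\varphi(g),1)$. Then $1\le|\nu|\le2\Lambda$.

Let $P$ be a cell that contains $z$, and fix a sign. Let $z+2v$ be the point of $P$ nearest to $z\pm\eta\nu$. Since $z\in P$, convexity gives $\pm\eta\,\nu\cdot v\ge2|v|^2$. Hence $|v|\le1$, and
$$\pm\mathrm{ht}(z+v)\ge\pm\nu\cdot v-\tfrac\Lambda2|v|^2\ge|v|^2/\eta .$$
If $2|v|\ge\kappa\eta$, this is at least $\kappa^2\eta/4$, as required.

Suppose instead that $2|v|<\kappa\eta$. Among the hyperplanes through $z+2v$, choose a maximal subfamily $S$ with linearly independent normals. Let $F_S$ be its intersection, and let $N_S$ be the span of its normals. The vector $\pm\eta\nu-2v$ lies in the normal cone of $P$ at $z+2v$, and therefore in $N_S$. So
$$\mathrm{dist}(z,F_S)<\kappa\eta,\qquad\mathrm{dist}(\nu,N_S)<\kappa.\tag{4.4}$$
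Since $|\nu|\ge1$, the family $S$ is nonempty. It remains to bound the volume of the set of $g\in\Gamma$ that satisfy (4.4) for some $S$.

*Counting.* Fix $S$ with $|S|=k\ge1$, and let $g,g'\in\Gamma$ both satisfy (4.4). The component of $z-z'$ in $N_S$ has length at most $2\kappa\eta$. The component of $\nu-\nu'$ in $N_S^\perp$ has length at most $2\kappa$. By (4.3),
$$2\beta|g-g'|^2\le|(\nu-\nu')\cdot(z-z')|\le2\kappa\eta\,|\nu-\nu'|+2\kappa\,|z-z'|\le C\kappa\,|g-g'| .$$
Hence $|z-z'|\le C\kappa$.

All these points $z$ therefore lie in an ellipsoid with $k$ semi-axes of length $C\kappa\eta$ and $r+1-k$ semi-axes of length $C\kappa$. Its projection to $\mathbb R^r$ has volume at most $V_r$ times the product of the $r$ longest semi-axes, which is $V_r(C\kappa)^r\eta^{k-1}$.

Summing over $S$, the exceptional set has volume at most
$$V_r(C\kappa)^r\sum_{k\ge1}\binom Mk\eta^{k-1}\le V_r(C\kappa)^r\,\frac{(1+\eta)^M}{\eta}\le V_r(C'\kappa)^r .$$
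The last step uses $\eta M\le r$ and $1/\eta\le4\Lambda^{r+1}$. The constant $C'$ does not depend on $\kappa$. By (4.2), a small enough $\kappa$ makes this at most $\mathrm{Vol}(\Gamma)/4$. □

# 5 The Lower Bounds

The two lower bounds use the same construction. Put $\chi=c_0\epsilon$ for Theorem 5 and $\chi=c_0\epsilon^2$ for Theorem 6. Define
$$\ell=\log(d+m),\qquad\delta=(d+m)^{-5},\qquad L=\lceil C_0\ell/\chi\rceil,\qquad\rho=2^{-L},$$
$$N=\rho^2n/12,\qquad B=N/\rho,\qquad\gamma=d/N,\qquad s_{\min}=(4\gamma/\rho^3)^d .$$

We choose $c_0$ small, then $C_0$ large, and then $d_0$ large. The constants $c,C$ in the proofs below do not depend on these choices. The hypothesis on $n$ in each theorem lets us assume $\log n\ge C_0L/\chi$. It follows that
$$\rho\le\delta^4,\qquad\gamma<\rho^2,\qquad\frac{\delta dL}{\chi}\le\frac{2C_0}{c_0^2d^3}.\tag{5.1}$$

The teacher works in $J$ phases, where $J$ is the number of integers $j\ge0$ with $(\rho/4)^j>s_{\min}$. Since $4\gamma/\rho^3\le2^{6L}/n$, we have $J\ge d(\log n-6L)/(L+2)$. Therefore
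$$J\,(1+\chi/4)\,dL\ge(1+\chi/8)\,d^2\log n.\tag{5.2}$$
So it suffices to force $(1+\chi/4)dL$ queries in each phase.

## 5.1 The Dual Domain

Translate the grid so that it contains all integer points $x$ with $\|x\|_\infty\le n/3$. Write $x=(\bar x,x_d)$. The targets are
$$f_\theta(x)=[\theta\cdot(\bar x,B)\ge x_d],\qquad\theta=(w,b)\in\mathbb R^{d-1}\times\mathbb R .$$

Let $U$ be the unit ball of $\mathbb R^d$. A *window* is a ball $\theta^*+sU\subseteq U$, where $\theta^*=(w^*,b^*)$. It is *regular* if
$$|qw^*-p|\ge\gamma\qquad\text{for all }p\in\mathbb Z^{d-1}\text{ and all integers }1\le q<\gamma/s .$$
Until the end of Section 5.3 we fix a regular window, and we use the coordinates $y$ given by $\theta=\theta^*+sy$.

Identify the affine function $A(y)=u\cdot y-\tau$ with the point $(u,\tau)\in\mathbb R^{d+1}$, and let $\|A\|$ be its Euclidean norm. For an integer point $x$ put
$$A_x=\big(s(\bar x,B),\ x_d-\theta^*\cdot(\bar x,B)\big).$$
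Then $f_{\theta^*+sy}(x)=[A_x(y)\ge0]$. The next lemma says that grid points approximate the cuts we need.

**Lemma 13.** *Let $A=(u,\tau)\ne0$ satisfy $|u_d|\ge\rho\|A\|$. There are a grid point $x$ and a number $\lambda$ with the sign of $u_d$ such that $\|A_x/\lambda-A\|\le\rho\|A\|/2$.*

**Proof.** The lattice
$$\mathcal L=\Big\{\Big(\frac{\bar x}N,\ \frac{x_d-w^*\cdot\bar x}{Ns}\Big):x\in\mathbb Z^d\Big\}$$
has dual lattice $\{(N(qw^*-p),\,Nsq):(p,q)\in\mathbb Z^d\}$. By regularity, and since $\gamma\le1$, every nonzero dual vector has length at least $N\gamma=d$.

Banaszczyk's theorem [B93] states that the covering radius of a lattice in $\mathbb R^d$, multiplied by the length of a shortest nonzero dual vector, is at most $d/2$. So $\mathcal L$ has covering radius at most $1/2$.

The points $A_x$ form a translate of $Ns\mathcal L$ inside the hyperplane $\{u_d=sB\}$. Assume $\|A\|=1$ and put $\lambda=sB/u_d$, so that $sB\le|\lambda|\le sn/12$. Since $\lambda A$ lies in this hyperplane, some $x\in\mathbb Z^d$ satisfies
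$$\|A_x-\lambda A\|\le Ns/2\le\rho|\lambda|/2 .$$
Then $\|A_x\|\le sn/6$. This gives $|(\bar x,B)|\le n/6$ and $|x_d|\le n/3$, so $x$ lies in the grid. □

## 5.2 Available Halfspaces

Let $K_0$ be the cube $[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$, which has diameter $1$.

**Definition 1.** *A halfspace $H\subset\mathbb R^d$ is **available** against a committee $h$ if there is a grid point $x$ such that $f_{\theta^*+sy}(x)\ne h(x)$ for every $y$ within distance $\rho$ of $H\cap K_0$.*

A halfspace that misses $K_0$ is trivially available.

The map $x\mapsto A_x$ is an affine bijection from $\mathbb R^d$ onto a hyperplane that misses the origin. So each member of $h$ tests the sign of a linear functional of $A_x$. Let $\mathcal H$ consist of the kernels of these functionals, ignoring zero functionals, together with the hyperplane $\{u_d=0\}$. Thus $|\mathcal H|\le m+1$.

Call $A$ *clear* if $\|A\|\le\delta^3/\rho$ and $A$ has distance at least $\delta^3$ from every hyperplane of $\mathcal H$.

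**Lemma 14.** *If $A$ and $A'$ are clear and lie in the same cell of $\mathcal H$, then $\{A\ge\delta/2\}$ or $\{A'\le-\delta/2\}$ is available.*

**Proof.** Lemma 13 gives $\tilde A=A_x/\lambda$ and $\tilde A'=A_{x'}/\lambda'$ within $\delta^3/2$ of $A$ and $A'$, respectively. Both lie in the interior of the common cell, and $\lambda,\lambda'$ have the same sign. Hence every member of $h$ takes the same value at $x$ and $x'$, and so $h(x)=h(x')$.

Let $y$ be within $\rho$ of $K_0\cap\{A\ge\delta/2\}$. Then $|y|\le1$ and $\tilde A(y)\ge\delta/2-2\delta^3>0$. So $y$ gives $x$ the label $[\lambda>0]$. In the same way, every $y$ within $\rho$ of $K_0\cap\{A'\le-\delta/2\}$ gives $x'$ the label $[\lambda<0]$. One of these two labels differs from $h(x)=h(x')$. □

To obtain clear points we use a random vector $\zeta$, uniform in $[-\delta^2,\delta^2]^{d+1}$. As an affine function it satisfies $|\zeta(y)|\le\delta/2$ on $U$. Its marginal in any unit direction has density at most $\sqrt{d+1}/(2\delta^2)$. So for every fixed $A$,
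$$\Pr\big[A+\zeta\text{ is within }2\delta^3\text{ of a hyperplane of }\mathcal H\big]\le2(m+1)\sqrt{d+1}\,\delta\le\tfrac14.\tag{5.3}$$

Call a vector $u\ne0$ *short* if $|u|\le\delta^3/(10\rho)$.

**Lemma 15.** *Let $u$ be short.*

*(a) For every $\tau$, at least one of $\{u\cdot y\ge\tau+\delta\}$ and $\{u\cdot y\le\tau-\delta\}$ is available.*

*(b) If $\{u\cdot y\ge\tau_0\}$ is available, then for some $\tau\le\tau_0$ both $\{u\cdot y\ge\tau\}$ and $\{u\cdot y\le\tau-3\delta\}$ are available.*

**Proof.** (a) If $|\tau|>|u|$, one of the two halfspaces misses $K_0$. Otherwise, by (5.3), $A=(u,\tau)+\zeta$ is clear for some $\zeta$. Apply Lemma 14 with $A'=A$.

(b) Decrease $\tau$ from $\tau_0$ in steps of $\delta$. Suppose that at some step $\{u\cdot y\ge\tau\}$ is available and $\{u\cdot y\ge\tau-\delta\}$ is not. Then part (a), applied at $\tau-2\delta$, gives the claim. If there is no such step, stop once $\{u\cdot y\le\tau-3\delta\}$ misses $K_0$. □

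The *principal deviations* of a convex body are the square roots of the eigenvalues of its covariance matrix. Put $\sigma_0=\rho/\delta^4$. Call a convex body $K\subseteq K_0$ *wide* if at least $d/2$ of its principal deviations are at least $\sigma_0$.

The next lemma is the source of the teacher's gain. The constant $\alpha$ is that of Lemma 11.

**Lemma 16.** *For every wide $K$ there is a short vector $u_K$, with $\sigma_K(u_K)=1$, that has the following property. Suppose that $K'=K\cap\{\pm u_K\cdot y\ge\tau\}$ satisfies*
$$\big|\mathrm{Vol}(K')/\mathrm{Vol}(K)-\tfrac12\big|\le\alpha .$$
*Then against every $m$-committee there is an available halfspace $\{u\cdot y\ge\tau'\}$ that contains at least $1/2+c\epsilon$ of the volume of $K'$. Moreover, $u$ is short and $\sigma_{K'}(u)\ge c$.*

**Proof.** Let $X$ be uniform in $K$. Let $e_1,\ldots,e_D$, with $D\ge d/2$, be orthonormal principal directions whose deviations $\sigma_i$ are at least $\sigma_0$. Let $T$ be the $d\times D$ matrix with columns $e_i/\sigma_i$. Then $\|T\|\le\delta^4/\rho$, and $W=T^T(X-EX)$ is isotropic.

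Take $a_0$ and $E$ from Lemma 11. Put $r=\dim E\ge cd$ and $u_K=Ta_0$.

Let $X'$ be uniform in $K'$, and put $Y=T^T(X'-EX)$. For the appropriate $a=\pm a_0$, this is the conditioned vector of Lemma 11. The conditioning event has probability at least $1/4$. So every unit marginal of $Y$ has second moment at most $4$ and density at most $4$, and hence variance at least $1/192$. Thus Lemma 10 applies to $Y$.

By Lemmas 10(b) and 11, the function $\varphi(g)=\mu(a+g)$ on $E$ satisfies the hypotheses of Lemma 12 with absolute constants. We take $M=m+1$. Since $m\le2^d$ and $r\ge cd$, we may enlarge $\Lambda$ so that $M\le\Lambda^r$. Also $r/(r+M)\ge c\epsilon$.

Map $E\times\mathbb R$ affinely into the space of affine functions by
$$I(g,t)(y)=T(a+g)\cdot(y-EX)-t .$$
Then $I(g,t)(X')=(a+g)\cdot Y-t$. If $|g|,|t|\le C$, then
$$\|I(g,t)\|\le C\delta^4/\rho\le\delta^3/(10\rho).\tag{5.4}$$

For each $\zeta$, pull $\mathcal H$ back by the map $z\mapsto I(z)+\zeta$, ignoring functionals that become constant. This gives at most $M$ hyperplanes in $E\times\mathbb R$.

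Choose $g$ uniformly in $\Gamma$, independently of $\zeta$, and put $z=(g,\varphi(g))$. By Lemma 12 and (5.3), with probability at least $1/2$ both of the following hold:

* the conclusion of Lemma 12 holds at $g$;
* $I(z)+\zeta$ has distance at least $2\delta^3$ from every hyperplane of $\mathcal H$.

Fix such $g$ and $\zeta$. The cell of $I(z)+\zeta$ contains the points $I(z+2v^\pm)+\zeta$. So the midpoints $I(z+v^\pm)+\zeta$ lie in this cell, at distance at least $\delta^3$ from every hyperplane. By (5.4) they are clear. By Lemma 14, one of the halfspaces
$$\{y: I(z+v^-)(y)\ge\delta\},\qquad\{y: I(z+v^+)(y)\le-\delta\}$$
is available.

Write $z+v^-=(g',t')$. Then $t'\le\mu(a+g')-c\epsilon$ and $1\le|a+g'|\le R+2$. Since $\delta\le\epsilon/d$, Lemma 10(a) shows that the first halfspace contains a fraction
$$\Pr[(a+g')\cdot Y\ge t'+\delta]\ge\tfrac12+c\epsilon$$
of $K'$. Its normal $u=T(a+g')$ is short by (5.4), and $\sigma_{K'}(u)^2\ge1/192$. The second halfspace is treated in the same way. □

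## 5.3 A Phase

In a phase the teacher maintains a convex body $K$. For each query it returns the counterexample belonging to an available halfspace $H$, and replaces $K$ by $K\cap H$. Thus every $y$ within distance $\rho$ of $K$ is consistent with all the answers of the phase.

> Procedure **Phase**
> 1. $K\leftarrow K_0$.
> 2. *Stage I.* While $K$ is wide, play a round of at most two queries, starting with a cut normal to $u_K$.
> 3. *Stage II.* While the largest principal deviation of $K$ is at least $\sigma_0$, play a round of one query. Its cut is normal to the corresponding principal direction $u$, scaled so that $\sigma_K(u)=1$.

*Figure 5.1: One phase of the teacher. The rounds are specified in Sections 5.4 and 5.5.*

The vector $u$ of Stage II is short, since $|u|\le1/\sigma_0$.

The *loss* of a round is the decrease in $\log\mathrm{Vol}(K)$. Its *score* is $1+\chi$ times its loss in Stage I, and equals its loss in Stage II.

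**Lemma 17.** *A completed phase has total score at least $(1+2\chi/5)\,dL$.*

**Proof.** Let $\sigma_1,\ldots,\sigma_d\le1$ be the principal deviations of $K$. By Markov's inequality, half of $K$ lies in an ellipsoid with semi-axes $\sqrt{2d}\,\sigma_i$. Since $\mathrm{Vol}(K_0)=d^{-d/2}$, at all times
$$\log\frac{\mathrm{Vol}(K_0)}{\mathrm{Vol}(K)}\ge\sum_i\log\frac1{\sigma_i}-Cd\log d .$$

We have $\log(1/\sigma_0)=L-20\ell$. At the end of Stage I more than half of the $\sigma_i$ are below $\sigma_0$, so Stage I loses at least $dL/2-Cd\ell$. At the end of Stage II all of them are below $\sigma_0$, so the whole phase loses at least $dL-Cd\ell$.

The score is therefore at least $(1+\chi/2)dL-Cd\ell$. The lemma follows from $\ell\le\chi L/C_0$. □

## 5.4 Deterministic Learners

We first show that the teacher can keep its windows regular. Call a window of radius $s$ *safe* if $|qw-p|\ge\gamma$ for all its points $(w,b)$, all $p\in\mathbb Z^{d-1}$, and all integers $1\le q\le\gamma/(\rho^2s)$. A safe window is regular. The window $U$ is safe, since $\gamma<\rho^2$.

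**Lemma 18.** *In a safe window of radius $s>s_{\min}$, every ball of radius $\rho s$ contains a safe window of radius $\rho s/4$.*

**Proof.** Let $(w_1,b_1)$ be the center of the ball. The new conditions concern denominators
$$\frac{\gamma}{\rho^2s}<q\le q_1:=\frac{4\gamma}{\rho^3s}.$$
Such a rational point $p/q$ excludes only those $w$ with $|w-p/q|<\gamma/q<\rho s/2$. So it matters only if it lies within $2\rho s$ of $w_1$.

Suppose that $d$ of these rational points were affinely independent in $\mathbb R^{d-1}$. The determinant of their differences would have absolute value at least
$$q_1^{-d}=s^d/s_{\min}>s^{d-1}.$$
By Hadamard's inequality it is at most $(4\rho s)^{d-1}\le s^{d-1}$, a contradiction.

Hence all these points lie in one hyperplane of $\mathbb R^{d-1}$. Move $w_1$ by $3\rho s/4$ along the normal of this hyperplane, away from it. The ball of radius $\rho s/4$ about the new center lies in the given ball. The $w$-parts of its points have distance at least $\rho s/2$ from the hyperplane, so it is safe. □

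**Proof of Theorem 5.** In a round of Stage II, the teacher applies Lemma 15(a) at the median of $u\cdot y$ on $K$. By Lemma 1(a) this keeps between $1/2-\delta$ and $1/2$ of the volume. So the score is at most $1+C\delta$.

In a round of Stage I, the teacher answers the first query in the same way, using $u_K$. It answers the second query with the halfspace of Lemma 16. The loss is at most
$$2+C\delta-c\epsilon\le2(1-\chi),$$
by the choice of $c_0$ and $d_0$. So the score of these two queries is at most $2$.

If a phase never ends, then every finite part of the run is consistent with some target, and the learner's worst case is unbounded. Otherwise, by Lemma 17 and (5.1), the phase contains at least $(1+\chi/4)dL$ queries.

Start with the window $U$. At the end of a phase choose any $y\in K$. All parameters within $\rho s$ of $\theta^*+sy$ lie in the window and are consistent with every answer so far. Lemma 18 gives the next safe window inside this ball.

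The radii are $(\rho/4)^j$, so $J$ phases can be played. Any parameter in the final window is a target consistent with the whole run. Now (5.2) gives the lower bound. The matching upper bound is Theorem 4, since $\log(2d)\le\epsilon\log n$ in this range. □

## 5.5 Randomized Learners

Now the target must be chosen in advance. The teacher bases each phase on a decoy close to the target, so that one phase reveals nothing about the next.

**Proof of Theorem 6.** *The target.* Divide $K_0$ into $\rho^{-d}$ congruent cubes, each of diameter $\rho$. Choose independent uniform points $y_0,y_1,\ldots\in K_0$, and let $z_j$ be the center of the cube that contains $y_j$. The target is $f_\theta$, where
$$\theta=\sum_{j\ge0}\rho^jz_j .$$
Thus $\theta$ is uniform in $K_0$.

Phase $j$, for $0\le j<J$, uses the window with center $\theta^*=\sum_{i<j}\rho^iz_i$ and radius $s=\rho^j>s_{\min}$. In the coordinates of this window, the target is within $\rho$ of the decoy $y_j$.

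The teacher skips the phase if the window is not regular. In that case $\theta=(w,b)$ satisfies $|qw-p|<2\gamma$ for some $p$ and some $1\le q<\gamma/s$. For fixed $q$, each coordinate of $qw$ is within $2\gamma$ of an integer with probability at most $4\gamma\sqrt d$, independently of the others. So a phase is skipped with probability at most
$$\frac\gamma s\,(4\gamma\sqrt d)^{d-1}\le(\rho^3\sqrt d)^d\le\delta.\tag{5.5}$$

*Splits.* Condition on the learner's coins and on $y_0,\ldots,y_{j-1}$, and suppose that the window is regular. Given a query and a short vector $u$ with $\sigma_K(u)\ge c$, take the two available halfspaces of Lemma 15(b). A starting value $\tau_0$ always exists, since it may be taken large.

If $y_j$ lies in one of the two halfspaces, the teacher uses that one. By Definition 1, its answer is a true counterexample for the target. If $y_j$ lies between them, the teacher *aborts* the phase and passes the unanswered query to the next phase. After the last phase it gives arbitrary correct answers.

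We call this step a *split*. Given the outcomes of the earlier splits, $y_j$ is uniform in $K$. By Lemma 1(a), a split aborts with probability at most $C\delta$. We count the loss of an aborted split as zero.

Let $p$ and $p'\ge1-p-C\delta$ be the fractions of $K$ in the upper and the lower halfspace. The derivative of $x\log(1/x)$ is at least $-\log e$ on $(0,1]$. Together with the standard quadratic bound on the binary entropy, this shows that the expected loss is
$$p\log\frac1p+p'\log\frac1{p'}\le1-2\Big(p-\frac12\Big)^2+C\delta.\tag{5.6}$$

*Rounds.* A round of Stage II is one split. A round of Stage I begins with a split normal to $u_K$, and there are two cases.

* If $|p-1/2|>\alpha/2$, the round consists of this split alone. By (5.6), its expected loss is at most $1-c$.
* Otherwise both sides of the split satisfy the hypothesis of Lemma 16. For the next query, start Lemma 15(b) from the halfspace of Lemma 16. This second split has $p\ge1/2+c\epsilon$. By (5.6), the expected loss of the round is at most $2-c\epsilon^2+C\delta$.

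Thus a round of Stage I with $k\in\{1,2\}$ planned splits has expected loss at most $k(1-\chi)$, and hence expected score at most $k$. The number $k$ is determined before the round looks at $y_j$. A round of Stage II has expected score at most $1+C\delta$.

*Counting.* Let $Z$ be the total number of planned splits in the rounds that are started. Summing conditional expectations gives
$$E[\text{score}]\le(1+C\delta)\,EZ,\qquad\Pr[\text{abort}]\le C\delta\,EZ .$$

We claim that $EZ\ge(1+\chi/3)dL$. This is clear if $EZ>2dL$. Otherwise the phase almost surely stops, and it is completed with probability at least $1-C\delta dL$. Scores are nonnegative, so Lemma 17 gives
$$(1+C\delta)\,EZ\ge(1-C\delta dL)(1+2\chi/5)\,dL .$$
The claim follows from (5.1).

At least $Z-2$ queries are answered in the phase. Together with (5.5), this shows that each phase answers at least $(1+\chi/4)dL$ queries in expectation. By (5.2), the expected total is at least $(1+\chi/8)d^2\log n$.

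Some fixed choice of $y_0,y_1,\ldots$ achieves at least this expectation over the learner's coins. That choice fixes both the target and the teacher. □

# 6 Open Problems

For $d\ge d_0$, $m\le2^d$ and large grids, the relative overhead of deterministic learning with $m$-committees is $\Theta(\epsilon)$. Three questions remain.

1. For randomized learners the overhead lies between $c\epsilon^2$ and $C\epsilon$. What is its order?
2. For deterministic learners with plain majorities it lies between $c\epsilon$ and $C\sqrt\epsilon$. Is majority a strictly weaker rule than the one in Chapter 3?
3. Our teachers need $n$ to be at least polynomial in $d$. What does a small committee cost over the Boolean cube?
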